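# Unbiased MMD GAN Gradients Without Lipschitz Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bińkowski, Sutherland, Arbel and Gretton proved that minibatch gradients of an MMD GAN are unbiased at almost every parameter value. Their theorem and its later extensions need an integrable bound on the derivative of the loss. We remove this requirement for continuous networks and kernels definable in an o-minimal structure: an integrable bound on the loss itself is enough. With a bounded kernel, the data and noise distributions can therefore be arbitrary. We also determine how large the exceptional set can be. With $m$ parameters, it has Hausdorff dimension at most $m-\beta$ for $\beta$-Hölder losses, and lies in countably many submanifolds of dimension less than $m$ for Lipschitz losses. Both bounds are sharp, and the second holds under the hypotheses of the original theorem. Finally, we characterize the discontinuous definable losses whose gradients are unbiased almost everywhere for all distributions.

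## 1 Introduction

A generative adversarial network (Goodfellow et al., 2014) learns by reducing a discrepancy between generated and observed distributions. In an MMD GAN (Li et al., 2017), this is the maximum mean discrepancy between features computed by a critic network. Training uses the gradient of a minibatch estimate, so it matters whether that gradient has the right mean.

Bellemare et al. (2017) drew attention to this question. Bińkowski et al. (2018, Theorems 1 and 5) answered it for a fixed critic. They assumed Lipschitz, piecewise analytic nonlinearities, growth bounds on the kernel and its gradient, and matching moments of the data and noise. Under these conditions, they showed that expectation and differentiation commute outside a Lebesgue null set of parameters.

Later work replaced the network structure by abstract conditions. Bianchi et al. (2022) obtain almost everywhere unbiasedness for any loss with an integrable local Lipschitz constant. Bolte et al. (2023, Theorem 3.10) show that conservative gradients pass through expectations, given an integrable bound on those gradients. They get finer information about the nonsmooth set when the data have a semialgebraic or subanalytic density.

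Natural models violate these conditions. The energy distance with exponent less than one, used for heavy-tailed data by Huster et al. (2021), is not locally Lipschitz. With a Gaussian kernel and ReLU networks, the Lipschitz constant need not be integrable if the data have no mean. Gradient penalties on ReLU critics are not even continuous. Moreover, a null set can have full dimension, so "almost everywhere" says little about where unbiasedness fails.

Our main result, Theorem 1, needs no hypothesis on derivatives. It applies to definable networks and kernels, which include the usual ones, and bounds the exceptional set without assuming a density. Theorem 2 drops continuity too, and gives a necessary and sufficient condition for unbiasedness. Section 4 shows that the bounds are attained and that the remaining hypotheses cannot be omitted.

## 2 Losses and definable networks

### 2.1 The MMD loss

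Let $G_\psi$ be a generator, $h_\theta$ a critic and $k$ a kernel, and write $w=(\psi,\theta)\in\mathbb R^m$. Let $X,X'\sim\mathbb P$ be data and $Z,Z'\sim\mathbb Z$ be noise, all independent and Euclidean-valued. Put $u_w=h_\theta$ and $v_w=h_\theta\circ G_\psi$. The three *kernel terms* are

$$k(u_w(X),u_w(X')),\qquad k(u_w(X),v_w(Z)),\qquad k(v_w(Z),v_w(Z')).$$

Their expectations, weighted by $1,-2,1$, sum to $\mathrm{MMD}^2(w)$. Averaging over distinct pairs in a minibatch instead gives the unbiased estimator $\mathrm{MMD}^2_u(w)$ (Gretton et al., 2012). The energy distance of exponent $\beta$ corresponds to

$$k_\beta(u,v)=\tfrac12\big(\|u\|_2^\beta+\|v\|_2^\beta-\|u-v\|_2^\beta\big).$$

More generally, let $f(w,\xi)$ be a random loss with mean $L(w)=\mathbb E f(w,\xi)$. We call $w$ **regular** if:

- $f(\cdot,\xi)$ is almost surely differentiable at $w$, with integrable gradient;
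- $L$ is differentiable at $w$, and $\nabla L(w)=\mathbb E\nabla_w f(w,\xi)$.

The other parameters form the **exceptional set** $\mathcal E$. Differentiability always means Fréchet differentiability, and $|\cdot|$ is the maximum norm.

### 2.2 Definable networks

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its members are called *definable*, as are functions whose graphs belong to it. We fix any one such structure.

There is a structure containing the exponential, the error function and all restricted analytic functions (van den Dries and Miller, 1996; Speissegger, 1999). It contains every finite network built from affine maps, ReLU, GELU, sigmoids, pooling, softmax attention and normalization. It also contains the Gaussian, Laplace, rational quadratic and energy kernels. Networks are regarded as functions of weights and inputs jointly. No definability is asked of the distributions, and $L$ is in general not definable.

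### 2.3 Other related results

For one parameter, Bolte et al. (2023, Proposition 3.9) exchange derivative and expectation assuming joint integrability of the derivative. Together with the o-minimal monotonicity theorem, this yields partial derivatives in our continuous setting. Fréchet differentiability needs a further argument.

That argument uses the level-set method of Kronrod (1950) and Vitushkin (1955), developed for individual functions. Our Lemma 1 is a form of Vitushkin's estimate for variations of sets; see Yomdin and Comte (2004). We use it to obtain an inequality that survives expectation. Lemma 3 uses a convexity device familiar from Gromov (1987) and Kurdyka and Pawłucki (1997).

Lee et al. (2018) identified the boundary term caused by jumps in piecewise smooth models with densities. Formula (3) below is a version for arbitrary distributions. We work with true gradients of sample losses; Lee et al. (2020) and Bolte and Pauwels (2021) relate these to backpropagation.

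## 3 Gradient bias

**Theorem 1.** *Let $G$, $h$ and $k$ be continuous and definable, and let $\mathbb P,\mathbb Z$ be Borel probability measures. Suppose that each kernel term $f(w,\xi)$ satisfies*

$$\mathbb E\sup_{w\in U}|f(w,\xi)|<\infty \tag{1}$$

*for every bounded open cube $U\subset\mathbb R^m$. Let $\mathcal E$ be the exceptional set of $\mathrm{MMD}_u^2$.*

*(a) The set $\mathcal E$ is Lebesgue null. That is, for almost every $w$, both sides below exist and*

$$\mathbb E\,\nabla\mathrm{MMD}_u^2(w)=\nabla\mathrm{MMD}^2(w).$$

*(b) Suppose also that, for some $\beta\in(0,1)$, each kernel term satisfies on each such $U$*

$$|f(w,\xi)-f(w',\xi)|\le H_U(\xi)\,|w-w'|^\beta,\qquad \mathbb E H_U(\xi)<\infty. \tag{2}$$

*Then $\mathcal E$ has Hausdorff dimension at most $m-\beta$.*

*(c) If (2) holds with $\beta=1$, then $\mathcal E$ lies in a countable union of $C^1$ submanifolds of dimension at most $m-1$.*

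*(d) If (2) holds with $\beta=1$, then $\mathrm{MMD}^2$ has a second-order Taylor expansion at almost every $w$.*

*Conclusion (c) also holds under the hypotheses of Bińkowski et al. (2018, Theorem 1), whether or not the networks and kernel are definable.*

We prove this in Appendix A from a theorem about general random losses.

For a bounded kernel, (1) is automatic. Part (a) then covers all continuous definable architectures and all distributions.

For other cases, consider networks of affine layers and definable Lipschitz nonlinearities. Induction over layers, as in Bińkowski et al. (2018, Lemma 1), gives on each $U$

$$|u_w(x)|\le C(1+|x|),\qquad |u_w(x)-u_{w'}(x)|\le C(1+|x|)\,|w-w'|, \tag{$*$}$$

and likewise for $v_w$. A globally $\beta$-Hölder kernel thus satisfies the inequality in (2) with $H_U=C'(1+|\xi|)^\beta$. Bounded Lipschitz kernels are $\beta$-Hölder for every $\beta\le1$, so we obtain the following.

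| Kernel | Moments of data and noise | Exceptional set |
|---|---|---|
| Gaussian, Laplace, rational quadratic | none | null |
| Continuous, definable, growth of order $\alpha>0$ | order $\alpha$ | null |
| Gaussian, Laplace, rational quadratic, or $k_\beta$ | order $\beta\in(0,1)$ | dimension $\le m-\beta$ |
| Gaussian, Laplace, rational quadratic, or $k_1$ | order $1$ | as in (c) |

As in the original theorem, the critic parameters here are fixed. The bias that Bińkowski et al. trace to learning the critic is a separate effect and remains.

We now allow discontinuous losses. Let $U$ be a bounded open cube and $\mathcal X\subset\mathbb R^d$ a definable set. Let $f:U\times\mathcal X\to\mathbb R$ be definable, with $M(x)=\sup_{w\in U}|f(w,x)|$ finite for every $x$. The jump in coordinate $j$ is

$$\delta_j(w,x)=\lim_{\tau\downarrow0}\big[f(w+\tau e_j,x)-f(w-\tau e_j,x)\big].$$

This limit exists, and $J_j(x)=\{w:\delta_j(w,x)\ne0\}$ meets each line parallel to $e_j$ in a finite set (Proposition 1 below). Define the *wall* $W_j(x)$ to consist of those points of $J_j(x)$ all of whose cubical neighborhoods meet $J_j(x)$ in dimension $m-1$. The set swept out by the walls is

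$$W=\bigcup_{j=1}^m\ \bigcup_{x\in\mathcal X}W_j(x).$$

Call a distribution of $\xi$ on $\mathcal X$ *admissible* if $\mathbb EM(\xi)<\infty$.

**Theorem 2.** *(i) Fix an admissible distribution. At almost every $w$, the function $L$ is differentiable, the sample gradient exists almost surely and is integrable, and for every $j$*

$$\partial_jL(w)-\mathbb E\,\partial_jf(w,\xi)=\lim_{\eta\downarrow0}\frac1\eta\,\mathbb E\sum_{0<\tau\le\eta}\delta_j(w+\tau e_j,\xi). \tag{3}$$

*(ii) The exceptional set is null for every admissible distribution if and only if $W$ has empty interior.*

The proof is in Appendix B. Discontinuities confined to a fixed null set, such as those from normalizing a weight matrix, are therefore harmless. Walls that move with the sample produce bias for some distribution.

The gradient penalty (Gulrajani et al., 2017) can be of the second kind; Etmann (2019) discusses the discontinuity of such penalties for ReLU networks. For example, put the data at $0$ and the generated samples at $1$. Use the linear kernel and the critic $h_b(x)=\mathrm{ReLU}(x-b)$, with $0<b<1$. The witness function is $(1-b)h_b$, and its penalty at a uniform point $\xi\in[0,1]$ is

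$$f(b,\xi)=\mathbf 1\{\xi\le b\}+b^2\,\mathbf 1\{\xi>b\}.$$

Here $L'(b)-\mathbb E\,\partial_bf(b,\xi)=1-b^2$, which is nonzero throughout $(0,1)$.

## 4 Examples

The first two examples are MMD GANs that attain the bounds of Theorem 1. Their losses depend only on $t=w_1$.

**Arbitrary null sets.** Let $A\subset\mathbb R$ be null. Choose intervals $(a_n,b_n)$ of finite total length $S$ that cover each point of $A$ infinitely often. Let

$$X=\frac{(1,-a_n)}{b_n-a_n}\quad\text{with probability }\frac{b_n-a_n}{S}.$$

Take $G\equiv0$, the linear kernel, and the critic $c(tx_1+x_2)$, where $c(u)=\mathrm{ReLU}(u)-\mathrm{ReLU}(u-1)$. The kernel terms are bounded, and $\mathrm{MMD}^2=F(t)^2$ for the classical monotone function

$$F(t)=S^{-1}\sum_n\operatorname{length}\big((a_n,b_n)\cap(-\infty,t)\big).$$

At each $t\in A$ we have $F(t)>0$, and the difference quotients of $F$ tend to $+\infty$. So $\mathcal E\supset A\times\mathbb R^{m-1}$. In particular, the exceptional set in (a) can have dimension $m$.

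**Energy distances.** Take a generator with constant output $t\in\mathbb R$, the identity critic and the kernel $k_\beta$. Up to an additive constant, $\mathrm{MMD}^2$ equals $F(t)=\mathbb E|X-t|^\beta$.

For $\beta=1$, let $X\in[0,1]$ have an atom at each rational of that interval. Each atom gives a kink of $F$. Thus $\mathcal E$ contains infinitely many hyperplanes, dense in a slab.

For $\beta<1$, put $\gamma=1-\beta$ and $\rho=2^{-1/\gamma}<1/2$. Let $X$ have the natural distribution on the two-piece Cantor set $\mathcal C\subset[0,1]$ of ratio $\rho$, which has dimension $\gamma$. We show that $F$ is differentiable at no point of $\mathcal C$. Then $\mathcal E\supset\mathcal C\times\mathbb R^{m-1}$, so $\mathcal E$ has dimension exactly $m-\beta$.

Set

$$\Delta_u(\eta)=|u+\eta|^\beta+|u-\eta|^\beta-2|u|^\beta,\qquad I_\varepsilon(u)=\int_\varepsilon^\infty\Delta_u(\eta)\,\frac{d\eta}{\eta^2}.$$

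For $u\ne0$, scaling gives $I_0(u)=c_\beta|u|^{-\gamma}$. Integrating by parts and substituting $v=1/\eta$ on $(1,\infty)$ gives

$$c_\beta=\beta\int_0^1\left[\frac{1+v^\gamma}{(1+v)^\gamma}-\frac{1-v^\gamma}{(1-v)^\gamma}\right]\frac{dv}{v}>0,$$

since the first fraction exceeds $1$ and the second is less than $1$. The function $\Delta_u$ is negative on $(0,|u|]$ and increasing afterwards. Hence $I_\varepsilon(u)\ge0$ always, and $I_\varepsilon(u)\ge I_0(u)$ when $|u|\ge\varepsilon$. Since $|\Delta_u(\eta)|\le2\eta^\beta$, Fubini's theorem yields

$$\int_\varepsilon^\infty\frac{F(t+\eta)+F(t-\eta)-2F(t)}{\eta^2}\,d\eta\ \ge\ c_\beta\,\mathbb E\big[|X-t|^{-\gamma}\mathbf 1\{|X-t|\ge\varepsilon\}\big].$$

Let $t\in\mathcal C$. The sibling of the level-$n$ interval containing $t$ has mass $2^{-n}$, and its points lie at distance between $(1-2\rho)\rho^{n-1}$ and $\rho^{n-1}$ from $t$. It contributes at least $1/2$ to the expectation whenever $(1-2\rho)\rho^{n-1}\ge\varepsilon$. The right side therefore grows at least like $\log(1/\varepsilon)$. Differentiability at $t$ would make the left side $o(\log(1/\varepsilon))$.

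The last two examples concern the hypotheses for general random losses.

**The supremum in (1) must be inside the expectation.** Choose $n\ge0$ with probability $q_n=1/((n+1)(n+2))$, and then $i$ uniformly in $\{0,\dots,2^n-1\}$. For $w\in(0,1)$, let

$$f=(2q_n)^{-1}\,\mathrm{ReLU}\big(1-2^{n+1}|w-(i+\tfrac12)2^{-n}|\big).$$

These tents belong to one continuous semialgebraic family. For every $p\ge1$, we have $\sup_w\mathbb E|f|^p\le\sum_nq_n2^{-n}(2q_n)^{-p}<\infty$. Yet $L(w)=\sum_n2^{-n}\min_{l\text{ integer}}|2^nw-l|$ is the nowhere differentiable function of Takagi (1903).

**Definability cannot be replaced by analyticity.** Let $f(w,\xi)=\cos(w\xi)$, where $\xi=4^n$ with probability $2^{-n}$, $n\ge1$. This loss is bounded and analytic. Its mean is a nowhere differentiable Weierstrass function (Hardy, 1916).

## A Proof of unbiased gradients

The usual proof dominates the difference quotients by an integrable function. Under (1) alone, this can fail at every parameter. Take $f=c((w-a)/\ell)$, with $c$ as in Section 4. Let $a$ be uniform on $(0,1)$, and let $\ell\in(0,1)$ be independent of $a$ with $\mathbb E\log(1/\ell)=\infty$. For $a>w$, the quotient between $w$ and $a+\ell$ is $1/(a+\ell-w)$. So the supremum of the quotients at any $w\in(0,1)$, over any neighborhood, has infinite mean.

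We will instead bound sums of increments over disjoint cubes. We use the following published results.

**Proposition 1** (van den Dries, 1998, Chapters 3, 4 and 7; van den Dries and Miller, 1996, Section 4).

1. *Sets described by first-order formulas in definable sets are definable. Definable sets are Borel.*
2. *Given $p\ge1$ and finitely many definable sets and functions on $\mathbb R^n$, there is a finite partition into $C^p$ cells, compatible with the sets, on whose cells the functions are $C^p$. It arises from such a partition of $\mathbb R^{n-1}$ by cutting the cylinder over each cell into disjoint $C^p$ graphs and the bands they bound. A cell of dimension $q$ projects diffeomorphically onto an open subset of $\mathbb R^q$.*
3. *Dimension does not increase under closure or projection. A definable subset of $\mathbb R^n$ is null if and only if it has empty interior, if and only if its dimension is less than $n$. Boundaries of definable sets have this property. In a definable family, the indices whose members have a given dimension form a definable set.*
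4. *The members of a definable family of sets have a uniformly bounded number of connected components. For a definable family of functions on an interval, there is an $N$ such that each member is $C^1$ and monotone between at most $N-1$ break points.*

**Proposition 2** (Stepanov; Federer, 1969, 3.1.9). *A function $L$ on an open subset of $\mathbb R^m$ is differentiable at almost every point $w$ where $\limsup_{w'\to w}|L(w')-L(w)|/|w'-w|<\infty$.*

### A.1 Notation and assumptions

After rescaling, we may take $U=(0,1)^m$. Write $Q(a,r)=a+[-r,r]^m$. Let $f:U\times\mathcal X\to\mathbb R$, let $\xi$ have a Borel distribution $P$ on $\mathcal X\subset\mathbb R^d$, and put $L=\mathbb Ef(\cdot,\xi)$. We refer to the following assumptions.

**A** (Envelope). $M(x)=\sup_w|f(w,x)|$ is finite for every $x$, and $\mathbb EM(\xi)<\infty$.

**B** (Definability). $\mathcal X$ and $f$ are definable.

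**B′** (Local definability). $\mathcal X=\mathbb R^d$ and $f=K\circ g$. Here $K$ is differentiable, and the vector-valued map $g$ is definable on $U\times[-n,n]^d$ for each $n$.

**C$_\beta$** (Hölder bound). $|f(w,x)-f(w',x)|\le H(x)|w-w'|^\beta$, where $H:\mathcal X\to[1,\infty)$ is integrable.

Under B, let $\mathcal N_x$ be the set where $f(\cdot,x)$ is not differentiable. Under B′, use $g(\cdot,x)$ instead. By Proposition 1, $\mathcal N_x$ is a finite union of $C^1$ submanifolds of dimension less than $m$.

### A.2 Main results

The general theorem relies on the lemmas below and on Theorem 2(i). Their proofs do not use it.

**Theorem 3.** *Assume A.*

*(a) Under B, if every $f(\cdot,x)$ is continuous, then $\mathcal E$ is null.*

*(b) Under B and C$_\beta$ with $0<\beta<1$, the Hausdorff dimension of $\mathcal E$ is at most $m-\beta$.*

*(c) Under C$_1$ and either B or B′, we have $\mathcal E\subset\bigcup_{x\in T\cap\mathcal X}\mathcal N_x$. The set $T$ is countable and depends only on $P$ and the o-minimal structure.*

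*(d) Under B and C$_1$, the function $L$ has a second-order Taylor expansion almost everywhere.*

*Proof.* For (a), all jumps vanish, so Theorem 2(i) gives the claim.

For (b) and (c), we use the dominated convergence step of Bińkowski et al. (2018, Theorem 5). Suppose that $f(\cdot,\xi)$ is almost surely differentiable at $w$, and that almost surely

$$|f(w',\xi)-f(w,\xi)|\le\kappa(\xi)|w'-w|\quad\text{for all }w'\in U,\qquad\text{with }\mathbb E\kappa(\xi)<\infty. \tag{4}$$

The first-order remainder divided by $|w'-w|$ then tends to zero and is bounded by $2\kappa$. Hence $w$ is regular.

Under the hypotheses of (b), Lemma 3 supplies these conditions wherever $\mathbb E[H(\xi)\varrho(w,\xi)^{\beta-1}]<\infty$. Lemma 4 bounds the dimension of the remaining set.

Under those of (c), condition (4) holds with $\kappa=H$. So if $w\in\mathcal E$, the set $\{x:w\in\mathcal N_x\}$ has positive probability. Its intersection with some $[-n,n]^d$ has positive probability and is definable. It therefore contains a point of the set $T$ in Lemma 5.

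For (d), extend $\nabla_wf$ by zero where it does not exist. Its coordinates are definable and bounded by $H$. By Proposition 3, $\Phi(w)=\mathbb E\nabla_wf(w,\xi)$ is differentiable at almost every $w_0$. Fix such a point.

The function $L$ is Lipschitz, and $\nabla L=\Phi$ almost everywhere by (c). Fubini's theorem in polar coordinates shows that, for almost every small $v$,

$$L(w_0+v)-L(w_0)=\int_0^1\Phi(w_0+\tau v)\cdot v\,d\tau=\Phi(w_0)\cdot v+\tfrac12v^{\mathsf T}D\Phi(w_0)v+o(|v|^2).$$

The error is uniform in the direction of $v$. By continuity of $L$, the expansion holds for all small $v$. ∎

*Proof of Theorem 1.* The estimator $\mathrm{MMD}_u^2$ is a finite linear combination of copies of the three kernel terms. A parameter that is regular for all three is therefore regular for the estimator. Cover $\mathbb R^m$ by countably many bounded open cubes, and apply Theorem 3 to each term on each cube. This gives (a)–(d).

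For the last assertion, use the structure generated by restricted analytic functions. The nonlinearities of Bińkowski et al. are Lipschitz and have finitely many analytic pieces, specified by finitely many analytic inequalities. They are therefore definable on every bounded cube. Each layer maps bounded sets to bounded sets, so the networks are also definable on bounded cubes.

Thus B′ holds with $K=k$ and $g$ the pair of feature vectors. (Their kernel $k_1$ is not differentiable, but it is semialgebraic and can be included in $g$.) Their kernel growth bounds, together with $(*)$, give an envelope and a Lipschitz constant of the form $C(1+|\xi|)^\alpha$ with $\alpha\le2$. These are integrable under their moment assumption, so Theorem 3(c) applies. ∎

### A.3 Bounds on oscillation

**Proposition 3.** *Under A and B, $L$ is differentiable almost everywhere.*

*Proof.* Let $E_\lambda$ be the set where the upper limit in Proposition 2 exceeds $\lambda>0$. For each $w\in E_\lambda$, choose $w'$ such that, with $r=|w'-w|$,

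$$Q(w,2r)\subset U\qquad\text{and}\qquad|L(w')-L(w)|>\lambda r.$$

The $5r$ covering lemma gives countably many disjoint cubes $Q(w_i,2r_i)$ such that the cubes $Q(w_i,10r_i)$ cover $E_\lambda$. Apply Lemma 2 to finite subfamilies. The outer measure of $E_\lambda$ is then at most

$$20^m\sum_ir_i^m\le\frac{20^m}{\lambda}\sum_ir_i^{m-1}|L(w_i')-L(w_i)|\le\frac{20^m\,C\,\mathbb EM(\xi)}{\lambda}.$$

Let $\lambda\to\infty$ and apply Proposition 2. ∎

**Lemma 1.** *Consider a definable family of subsets of $[0,1]^m$, each with empty interior. There is a constant $C_0$ with the following property. If finitely many cubes $Q(a_i,2r_i)$ with $0<r_i\le1$ are disjoint, and one member $A$ of the family meets every $Q(a_i,r_i)$, then*

$$\sum_ir_i^{m-1}\le C_0.$$

*Proof.* For nonempty $I\subset\{1,\dots,m\}$ and $y\in\mathbb R^{I^c}$, let $\Pi_I(y)$ be the plane on which the coordinates outside $I$ equal $y$. By Proposition 1, $A\cap\Pi_I(y)$ has at most $N$ components, with $N$ depending only on the family.

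Let $Y_{i,I}$ be the set of $y$ for which $\Pi_I(y)$ contains a closed, axis-parallel box $F\subset Q(a_i,2r_i)$ of dimension $|I|$ that meets $A$ but whose relative boundary does not. This is a definable subset of $[0,1]^{I^c}$.

Such a box contains a whole component of $A\cap\Pi_I(y)$. Since the cubes are disjoint, each $y$ belongs to at most $N$ of the sets $Y_{i,I}$. Therefore

$$\sum_i\operatorname{vol}(Y_{i,I})\le N, \tag{5}$$

where volume in dimension zero is counting measure.

Now fix $i$ and write $a=a_i$, $r=r_i$. Choose independent uniform variables $s_1,\dots,s_m$ on $(r,2r)$. The random box $a+\prod_j[-s_j,s_j]$ meets $A$. Since $A$ is null, almost surely no vertex of this box lies in $A$.

Take a closed face of least dimension that meets $A$, allowing the box itself. It has positive dimension, and its relative boundary misses $A$. So, for some nonempty $I$ and some choice of signs,

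$$(a_j\pm s_j)_{j\notin I}\in Y_{i,I}.$$

For fixed $I$, the different sign choices give uniform points in disjoint boxes of volume $r^{m-|I|}$. A union bound gives

$$1\le\sum_{I\ne\emptyset}r^{-(m-|I|)}\operatorname{vol}(Y_{i,I})\le r^{-(m-1)}\sum_{I\ne\emptyset}\operatorname{vol}(Y_{i,I}).$$

Multiply by $r^{m-1}$, sum over $i$ and use (5). This proves the claim with $C_0=2^mN$. ∎

**Lemma 2.** *Assume A and B. There is a constant $C$, depending only on $f$, such that*

$$\sum_ir_i^{m-1}|L(w_i')-L(w_i)|\le C\,\mathbb EM(\xi)$$

*for every finite family of disjoint cubes $Q(w_i,2r_i)\subset U$ and all $w_i'\in Q(w_i,r_i)$.*

*Proof.* Let $A_{x,t}$ be the boundary in $U$ of $\{w:f(w,x)>t\}$. These sets form a definable family and have empty interior. Let $C_0$ be their constant from Lemma 1.

Fix $x$, and let $I_i\subset[-M(x),M(x)]$ be the open interval between $f(w_i,x)$ and $f(w_i',x)$. If $t\in I_i$, the connected set $Q(w_i,r_i)$ meets both $\{f(\cdot,x)>t\}$ and its complement, so it meets $A_{x,t}$. This does not require continuity of $f$. Lemma 1 now gives

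$$\sum_ir_i^{m-1}\mathbf 1\{t\in I_i\}\le C_0\qquad\text{for every }t.$$

Integrating over $t\in[-M(x),M(x)]$ yields

$$\sum_ir_i^{m-1}|f(w_i',x)-f(w_i,x)|\le2C_0M(x).$$

Take expectations and use the triangle inequality. ∎

### A.4 Exceptional parameters have small dimension

Under B, let $\Omega_x$ be the set of points of $U$ near which $f(\cdot,x)$ is $C^2$ and each $\partial_j^2f(\cdot,x)$ has constant sign in $\{-,0,+\}$. This set is open, and it is dense by cell decomposition. The sets $S_x=[0,1]^m\setminus\Omega_x$ thus form a definable family of compact sets with empty interior, each containing $\partial U$.

For $w\in U$, put $\varrho(w,x)=\operatorname{dist}(w,S_x)\le1/2$. We interpret negative powers of zero as $+\infty$.

**Lemma 3.** *Assume B and C$_\beta$ with $0<\beta<1$. If $\varrho=\varrho(w,x)>0$, then $f(\cdot,x)$ is differentiable at $w$, and for all $w'\in U$,*

$$|f(w',x)-f(w,x)|\le2mH(x)\varrho^{\beta-1}|w'-w|.$$

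*Proof.* The open cube of radius $\varrho$ about $w$ lies in $\Omega_x$. Hence $\tau\mapsto f(w+\tau e_j,x)$ is convex or concave on $(-\varrho,\varrho)$. Its derivative at zero lies between its forward and backward difference quotients. Letting their step tend to $\varrho$ gives

$$|\partial_jf(w,x)|\le H(x)\varrho(w,x)^{\beta-1}.$$

If $|w'-w|\le\varrho/2$, every point of the segment from $w$ to $w'$ has distance at least $\varrho/2$ from $S_x$. Integrating the last bound along this segment proves the claim. If $|w'-w|>\varrho/2$, the claim follows directly from C$_\beta$. ∎

**Lemma 4.** *Under the same assumptions, the set of $w$ with $\mathbb E[H(\xi)\varrho(w,\xi)^{\beta-1}]=\infty$ has Hausdorff dimension at most $m-\beta$.*

*Proof.* For $n\ge1$, partition $[0,1)^m$ into dyadic cubes $D$ of side $2^{-n}$, with centers $a_D$. Define

$$\omega(D)=\mathbb E\big[H(\xi)\,\mathbf 1\{S_\xi\cap Q(a_D,2^{1-n})\ne\emptyset\}\big].$$

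Group the cubes by their grid indices modulo $9$. Within each of the $9^m$ groups, the cubes $Q(a_D,2^{2-n})$ are disjoint. Lemma 1, applied to the family $(S_x)$, gives

$$\sum_D\omega(D)\le C\,2^{n(m-1)},$$

with $C$ independent of $n$. Call $D$ *heavy* if $\omega(D)>n^{-2}2^{-n(1-\beta)}$. There are at most $Cn^22^{n(m-\beta)}$ heavy cubes at level $n$.

For every $s>m-\beta$, the sum of $(\operatorname{diam}D)^s$ over all heavy cubes is finite. So the points lying in infinitely many heavy cubes form a set of dimension at most $m-\beta$.

For any other $w\in U$, let $D_n$ be its cube at level $n$. If $\varrho(w,x)\le2^{-n}$, then $S_x$ meets $Q(a_{D_n},2^{1-n})$. Also,

$$\varrho^{\beta-1}\le2\sum_{n\ge1}2^{n(1-\beta)}\mathbf 1\{\varrho\le2^{-n}\}\qquad\text{for }0\le\varrho\le\tfrac12.$$

Consequently

$$\mathbb E[H(\xi)\varrho(w,\xi)^{\beta-1}]\le2\sum_{n\ge1}2^{n(1-\beta)}\omega(D_n)<\infty. \qquad∎$$

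**Lemma 5.** *For every Borel probability measure $P$ on $\mathbb R^d$, there is a countable set $T$ that meets every definable set of positive $P$-measure.*

*Proof.* For each $q\in\{0,\dots,d\}$, choose a countable union $V_q$ of cells of dimension at most $q$ whose measure is as large as possible. The maximum is attained by taking the union of a maximizing sequence. Choose a countable dense subset of every cell used, and let $T$ be the union of these subsets.

Let $A$ be definable with $P(A)>0$. Among its definable subsets of positive measure, choose $A'$ of least dimension $q$. Maximality gives $P(A'\setminus V_q)=0$. Hence $P(A'\cap V)>0$ for one of the cells $V$ making up $V_q$.

Minimality of $q$ gives $\dim(A'\cap V)=q=\dim V$. So $A'\cap V$ has nonempty interior relative to $V$, and therefore meets $T$. ∎

## B Bias from jumps

We prove Theorem 2, again with $U=(0,1)^m$.

### B.1 The bias formula

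Proposition 3 shows that $L$ is differentiable almost everywhere. Each $\mathcal N_x$ is null, so by Fubini's theorem the sample gradient exists almost surely at almost every $w$.

Fix a line parallel to $e_j$, and regard all functions on it as functions of $t\in(0,1)$. Uniform piecewise monotonicity gives

$$\int_0^1|\partial_jf(t,x)|\,dt\le2NM(x),\qquad\sum_t|\delta_j(t,x)|\le2NM(x).$$

Thus $\mathbb E|\partial_jf(t,\xi)|$ is finite almost everywhere, and $\Phi_j=\mathbb E\,\partial_jf$ is integrable on the line.

Write $t+$ for a right limit. Summing over the monotone pieces gives

$$f((t+\eta)+,x)-f(t+,x)=\int_t^{t+\eta}\partial_jf(s,x)\,ds+\sum_{t<s\le t+\eta}\delta_j(s,x).$$

Take expectations. Dominated convergence with envelope $M$ on the left, and Fubini's theorem on the right, yield

$$L((t+\eta)+)-L(t+)=\int_t^{t+\eta}\Phi_j(s)\,ds+\mathbb E\sum_{t<s\le t+\eta}\delta_j(s,\xi).$$

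Where $L$ is differentiable, the left side is $\eta\,\partial_jL+o(\eta)$. The points where the integral equals $\eta\,\Phi_j(t)+o(\eta)$ form a Borel set. By Lebesgue's differentiation theorem, this set has full measure on every such line, and hence in $U$. Dividing by $\eta$ proves (3). ∎

### B.2 Stationary walls give no bias

Suppose that $W$ has empty interior. It is definable, so its closure is null.

For each $x$, the set $J_j(x)\setminus W_j(x)$ contains no cell of dimension $m-1$, since the points of such a cell would belong to $W_j(x)$. Almost every line parallel to $e_j$ therefore misses this set. When $m=1$, the set is empty.

Fix an admissible distribution. By Fubini's theorem, on almost every line parallel to $e_j$, all jumps of $f(\cdot,\xi)$ along the line almost surely lie in $W$. At a point $w\notin\overline W$ of such a line, the expectation in (3) vanishes for $\eta<\operatorname{dist}(w,W)$. Applying this for each $j$ shows that almost every $w$ is regular. ∎

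### B.3 Moving walls give bias

Suppose that $W$ has nonempty interior. After relabeling coordinates, $\bigcup_xW_m(x)$ has dimension $m$. Write $w=(y,t)$, with $y\in\mathbb R^{m-1}$.

*Finding a moving wall.* Take a $C^1$ cell decomposition in the coordinate order $(x,y,t)$, compatible with

$$J=\{(x,w):\delta_m(w,x)\ne0\},$$

such that $\delta_m$ and $M$ are continuous on each cell in $J$. Since $J$ has finite fibers in the $t$ direction, each such cell $\Gamma$ is a graph $t=\varphi(x,y)$ over a cell $\Gamma'$. In turn, $\Gamma'$ lies over a cell $V\subset\mathcal X$.

Call $\Gamma$ *wide* if $\Gamma'$ is obtained from $V$ by taking bands in all $m-1$ coordinates of $y$. In that case $\Gamma'$ is open in $V\times\mathbb R^{m-1}$. For every other cell in $J$, the fibers over $x$ have dimension less than $m-1$.

Each point of $W_m(x)$ is therefore in the closure of the union of the fibers over $x$ of the wide cells. There are finitely many cells, and closure preserves dimension. So some wide cell $\Gamma$ projects onto a set of dimension $m$ in $w$-space.

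For this cell, $\varphi$ must have a nonzero derivative along $V$ somewhere. Otherwise $\varphi$ would be locally independent of $x$. The projection would then be a countable union of graphs over $y$, and hence null.

Choose $(x_0,y_0)\in\Gamma'$ and a $C^1$ curve $x(s)$ in $V$ with $x(0)=x_0$ and $\partial_s\varphi(x(s),y_0)|_{s=0}>0$. Put $t_0=\varphi(x_0,y_0)$.

*Isolating the wall.* The other graphs over $\Gamma'$ are continuous, finite in number and disjoint from $\Gamma$. We can therefore choose $\varepsilon>0$, a neighborhood $Y$ of $y_0$ and an open interval $I$ about $t_0$ such that, for $|s|\le\varepsilon$ and $y\in Y$:

- $(x(s),y)\in\Gamma'$ and $\partial_s\varphi(x(s),y)>0$;
- no other graph over $\Gamma'$ takes a value in $I$ at $(x(s),y)$.

The implicit function theorem gives an open box $B\subset U\cap(Y\times I)$ and a $C^1$ map $\sigma:B\to(-\varepsilon,\varepsilon)$ with

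$$\varphi(x(\sigma(y,t)),y)=t,\qquad\partial_t\sigma>0.$$

*Choosing the distribution.* Let $\xi=x(s)$, with $s$ uniform on $[-\varepsilon,\varepsilon]$. This distribution is admissible because $M$ is continuous along the curve.

Let $w=(y,t)$ and $w+\eta e_m$ lie in $B$. The function $f(\cdot,x(s))$ jumps on the segment $(w,w+\eta e_m]$ exactly when $\sigma(w)<s\le\sigma(w+\eta e_m)$, and it then jumps once. The right side of (3) is thus

$$\lim_{\eta\downarrow0}\frac1{2\varepsilon\eta}\int_{\sigma(w)}^{\sigma(w+\eta e_m)}\delta_m\big((y,\varphi(x(s),y)),x(s)\big)\,ds=\frac{\partial_t\sigma(w)}{2\varepsilon}\,\delta_m\big(w,x(\sigma(w))\big)\ne0.$$

By part (i), almost every point of $B$ is exceptional for this distribution. This completes the proof of Theorem 2. ∎
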